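\documentclass[10pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\dbR}{\mathbb{R}}
\newcommand{\dbH}{\mathbb{H}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Linear Quadratic Overtaking Optimality over\\ Square Integrable Controls: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An infinite horizon linear quadratic problem with locally integrable data and square integrable controls is considered. The system is assumed to be stable on its controllable subspace, and the cost to be convex in the control. One integration by parts and one expansion of the cost give a short proof of the characterization, due to Huang, Yong and Zhou, of overtaking and weakly overtaking optimal controls over convex sets. The uniform boundedness principle then shows that an interior control is overtaking optimal exactly when it is generated by a bounded solution of the adjoint equation. This replaces the case-by-case constructions in their non-existence proofs. Several other statements of their preprint are shown by examples to need additional hypotheses, and are proved in corrected form.
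\end{abstract}

\noindent{\bf Keywords.} linear quadratic problem, overtaking optimal control, adjoint equation, uniform boundedness.

\medskip

\noindent{\bf AMS 2020 Mathematics Subject Classification.} 49J15, 49K15, 49N10, 93B05

\section{Introduction}

Optimal control problems whose total cost may diverge have been studied since Ramsey \cite{Ramsey}. The overtaking criterion of von Weizs\"acker \cite{Weizsacker} ranks two controls by the difference of their costs over long finite intervals; see \cite{CHL} for the general theory, and \cite{Leizarowitz,TanRugh,BP} for linear quadratic (LQ, for short) problems. Huang--Yong--Zhou \cite{HYZ} applied this criterion to the state equation
\begin{equation}\label{state}
\dot X(s)=AX(s)+Bu(s)+b(s),\quad s\ges t,\qquad X(t)=x,
\end{equation}
with the finite horizon costs
\begin{equation}\label{cost}
\begin{gathered}
J_T(u)=\int_t^Tg(s,X(s),u(s))ds,\\
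g(s,X,u)=\lan QX,X\ran+2\lan SX,u\ran+\lan Ru,u\ran+2\lan q(s),X\ran+2\lan\rho(s),u\ran.
\end{gathered}
\end{equation}
Here $X(s)\in\dbR^n$, $u(s)\in\dbR^m$, the matrices are constant, $Q$ and $R$ are symmetric, $b,q\in L^1_{loc}$, and $\rho\in L^2_{loc}$. The search for an overtaking optimal control is called Problem (LQ).

The central result of \cite{HYZ} is its Theorem 4.2, which characterizes the overtaking and weakly overtaking optimal controls in a convex subset of $L^2$. It is accompanied by an existence theorem for an ideal case, four non-existence theorems, and an existence theorem for constrained controls. We obtain the characterization, and settle each of the accompanying statements, from a single lemma. Statement numbers refer to the August 2020 arXiv version of \cite{HYZ}, the only one we have examined. Our results are as follows.

\medskip

(i) For a system that is stable on its controllable subspace and a convex cost, Theorem \ref{main} characterizes overtaking optimality over convex subsets of $L^2$. It contains \cite[Theorem 4.2]{HYZ} in full (Corollary \ref{HYZ42}), and it needs no preliminary reduction of the system. At interior points, the criterion is the existence of a bounded solution of the adjoint equation that generates the control.

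\medskip

(ii) The ideal case \cite[Theorem 3.2]{HYZ} follows, under the same stability assumption and uniform convexity. The non-existence results \cite[Theorems 5.1(i) and 5.5]{HYZ} follow in a few lines each, under weaker hypotheses.

\medskip

(iii) Theorems 5.1(ii), 5.2, 5.4, 6.1 and Corollary 5.3 of \cite{HYZ} are false as stated, and so is Theorem 3.2 if stability is left out. We give counterexamples and prove corrected versions.

\medskip

Several ingredients are known. The operator form of an LQ cost is standard \cite{SunYong}. The scaling argument in Theorem \ref{main}(i) is that of \cite{HYZ}. Optimality conditions in terms of the adjoint solution vanishing at time $T$ were given by Belyakov \cite{Belyakov15,Belyakov19}, and the limit of these solutions is the Cauchy-type formula of Aseev--Kryazhimskiy \cite{AK}; see also Khlopin \cite{Khlopin}. The step we have not found in earlier work is the use of uniform boundedness in Theorem \ref{main}(ii). It is the main source of simplification: \cite{HYZ} constructs and estimates a perturbed control for each non-existence result, whereas here one necessary condition is tested against a bounded trajectory.

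Section 2 contains the lemma, and Section 3 the main theorem. The ideal case, non-existence, and constrained existence are treated in Sections 4, 5 and 6. Section 7 concludes.

\section{Preliminary Results}

The initial pair $(t,x)$ is fixed, and $L^p$ refers to the interval $[t,\infty)$. Let $\sU_0=L^2(t,\infty;\dbR^m)$, with inner product $(\cdot\,,\cdot)$ and norm $\|\cdot\|$. Interior points are taken in this norm.

\begin{definition}
Let $\sU\subseteq L^2_{loc}(t,\infty;\dbR^m)$. A control $\bar u\in\sU$ is {\it overtaking optimal} over $\sU$ if
$$\liminf_{T\to\infty}\big[J_T(u)-J_T(\bar u)\big]\ges0,\qquad\forall u\in\sU.$$
It is {\it weakly overtaking optimal} if this holds with $\limsup$ in place of $\liminf$.
\end{definition}

Let $\dbH_0$ be the span of the ranges of $A^kB$, $k\ges0$, and let $\Pi$ be the orthogonal projection onto $\dbH_0$. Thus $\Pi B=B$ and $\Pi A^\top=\Pi A^\top\Pi$. We introduce the following hypothesis.

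\medskip

{\bf(S)} There are $M\ges1$ and $\mu>0$ such that $|e^{As}z|\les Me^{-\mu s}|z|$ for all $z\in\dbH_0$ and $s\ges0$.

\medskip

For $v\in\sU_0$, let $\xi=Lv$ solve $\dot\xi=A\xi+Bv$, $\xi(t)=0$. It takes values in $\dbH_0$. Under (S), Young's convolution inequality shows that $L:\sU_0\to L^2$ is bounded, with
$$\|L\|\les\lambda\equiv\frac{M\|B\|}{\mu},\qquad(L^*\varphi)(s)=\int_s^\infty B^\top e^{A^\top(\tau-s)}\varphi(\tau)d\tau.$$
Since $\xi,\dot\xi\in L^2$, we also have $\xi(T)\to0$ as $T\to\infty$. The quadratic part of the cost is represented by the bounded self-adjoint operator $N=R+SL+L^*S^\top+L^*QL$:
\begin{equation}\label{N}
(Nv,v)=\int_t^\infty\Big(\lan Q\xi,\xi\ran+2\lan S\xi,v\ran+\lan Rv,v\ran\Big)ds.
\end{equation}
Convexity of the cost will mean $N\ges0$, and uniform convexity will mean $N\ges\delta I$ for some $\delta>0$.

Let $X^0$ be the state under the zero control, and put $f=QX^0+q$, $h=SX^0+\rho$. The {\it adjoint equation} is
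\begin{equation}\label{adj}
-\dot p=\Pi(A^\top p+f),\qquad p:[t,\infty)\to\dbH_0.
\end{equation}
Let $p_T$ be its solution with $p_T(T)=0$, and define $r_T=\one_{[t,T]}(h+B^\top p_T)\in\sU_0$.

\begin{lemma}\label{lem}
Let {\rm(S)} hold, $\bar u,v\in\sU_0$, and $\xi=Lv$. For every solution $p$ of \eqref{adj},
\begin{equation}\label{dual}
(r_T,v)=\int_t^T\big(\lan f,\xi\ran+\lan h,v\ran\big)ds=\int_t^T\lan h+B^\top p,v\ran ds-\lan p(T),\xi(T)\ran.
\end{equation}
Moreover, as $T\to\infty$,
\begin{equation}\label{exp}
J_T(\bar u+v)-J_T(\bar u)=2(r_T+N\bar u,v)+(Nv,v)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Since $\xi(s)\in\dbH_0$, one has $\frac{d}{ds}\lan p,\xi\ran=\lan B^\top p,v\ran-\lan f,\xi\ran$. This gives the second equality in \eqref{dual}, and the choice $p=p_T$ gives the first. The state under a control $u$ is $X^0+Lu$, so by \eqref{N} and \eqref{dual},
$$J_T(u)=J_T(0)+2(r_T,u)+(Nu,u)+o(1).$$
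Take $u=\bar u+v$ and $u=\bar u$, and subtract.
\end{proof}

\section{Characterization of Overtaking Optimal Controls}

The following is our main result.

\begin{theorem}\label{main}
Let {\rm(S)} hold and $N\ges0$. Let $\sU\subseteq\sU_0$ be convex and $\bar u\in\sU$.

\smallskip

{\rm(i)} The control $\bar u$ is overtaking optimal over $\sU$ if and only if
\begin{equation}\label{VI}
\liminf_{T\to\infty}\,(r_T+N\bar u,u-\bar u)\ges0,\qquad\forall u\in\sU.
\end{equation}
It is weakly overtaking optimal if and only if \eqref{VI} holds with $\limsup$.

\smallskip

{\rm(ii)} If $\bar u$ is an interior point of $\sU$, then it is overtaking optimal if and only if \eqref{adj} has a bounded solution $p$ with
\begin{equation}\label{stat}
h+B^\top p=-N\bar u.
\end{equation}
In this case $r_T\to-N\bar u$ weakly in $\sU_0$.

\smallskip

{\rm(iii)} If $N\ges\delta I$ with $\delta>0$, then an overtaking optimal control over $\sU_0$ exists if and only if \eqref{adj} has a bounded solution with $h+B^\top p\in L^2$. It is then unique.
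\end{theorem}

\begin{proof}
(i) Let $v=u-\bar u$, and let $\ell\in[-\infty,\infty]$ be the left side of \eqref{VI}. For $0<\nu\les1$ we have $\bar u+\nu v\in\sU$, and \eqref{exp} gives
$$\liminf_{T\to\infty}\big[J_T(\bar u+\nu v)-J_T(\bar u)\big]=2\nu\ell+\nu^2(Nv,v).$$
This is non-negative for all such $\nu$ exactly when $\ell\ges0$. The same argument applies to $\limsup$.

\smallskip

(ii) At an interior point all directions $\pm v$ are available, so \eqref{VI} says that $r_T\to-N\bar u$ weakly. If $p$ is bounded and satisfies \eqref{stat}, this convergence follows from \eqref{dual}, because $\xi(T)\to0$.

Conversely, suppose that $r_T\to-N\bar u$ weakly. The difference $z$ of two solutions of \eqref{adj} satisfies $B^\top z(s)=B^\top e^{A^\top(T-s)}z(T)$. The controllability Gramian on a unit interval is positive definite on $\dbH_0$, so
\begin{equation}\label{obs}
|z(T)|\les C\|B^\top z\|_{L^2(T-1,T)},\qquad T\ges t+1,
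\end{equation}
with $C$ independent of $z$ and $T$. The restrictions of the $r_T$, $T\ges t+1$, to $[t,t+1]$ lie in a finite dimensional affine space, so they converge in norm. By \eqref{obs}, $p_T(t+1)$ converges. Hence $p_T$ converges locally uniformly to a solution $p$ of \eqref{adj}, and \eqref{stat} holds. Now \eqref{obs} with $z=p-p_T$ gives
$$|p(T)|\les C\|r_T+N\bar u\|.$$
The right side stays bounded as $T\to\infty$, by the uniform boundedness principle.

\smallskip

(iii) This follows from (ii), since $N$ is invertible and weak limits are unique.
\end{proof}

The characterization in \cite{HYZ} is stated under the following hypothesis, together with the condition $q\notin L^1$, which we do not need.

\medskip

{\bf(H)} The pair $[A,B]$ is controllable, (S) holds, $b=0$, $\rho=0$, $R=I$, and $Q-S^\top S\ges0$.

\medskip

\noindent In this case $\Pi=I$ and $X^0(s)=e^{A(s-t)}x$. The functions $F_0(\cdot)x$ and $F_1[u](\cdot)$ of \cite{HYZ} are
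$$F_0x=SX^0+L^*QX^0,\qquad F_1u=SLu+L^*(QLu+S^\top u)=Nu-u.$$
We also write
$$k_T(s)=\one_{[t,T]}(s)\int_s^TB^\top e^{A^\top(\tau-s)}q(\tau)d\tau.$$

\begin{corollary}[{\cite[Theorem 4.2]{HYZ}}]\label{HYZ42}
Let {\rm(H)} hold. Then, for all $u\in\sU_0$,
$$\|F_0x\|^2\les\Big(\|S\|M+\frac{\|B\|M^2\|Q\|}{2\mu}\Big)^2\frac{|x|^2}{2\mu},\qquad\|F_1u\|^2\les3\lambda^2\big(\lambda^2\|Q\|^2+2\|S\|^2\big)\|u\|^2.$$
If $\sU\subseteq\sU_0$ is convex, then $\bar u\in\sU$ is overtaking optimal over $\sU$ if and only if
\begin{equation}\label{VI2}
\liminf_{T\to\infty}\int_t^T\lan k_T+F_0x+\bar u+F_1\bar u,\,u-\bar u\ran ds\ges0,\qquad\forall u\in\sU.
\end{equation}
It is weakly overtaking optimal if and only if \eqref{VI2} holds with $\limsup$.
\end{corollary}

\begin{proof}
The estimates follow from
$$|(F_0x)(s)|\les\Big(\|S\|M+\frac{\|B\|M^2\|Q\|}{2\mu}\Big)e^{-\mu(s-t)}|x|,\qquad\|F_1\|\les\lambda^2\|Q\|+2\lambda\|S\|.$$
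The integrand in \eqref{N} equals $\lan(Q-S^\top S)\xi,\xi\ran+|S\xi+v|^2$, so $N\ges0$. Finally,
$$r_T-k_T=\one_{[t,T]}SX^0+L^*(\one_{[t,T]}QX^0)\to F_0x\quad\text{in }\sU_0,$$
so the expressions in \eqref{VI} and \eqref{VI2} differ by $o(1)$.
\end{proof}

\section{The Ideal Case}

Write $X_\Pi=\Pi X$ and $X_\perp=X-X_\Pi$. The component $X_\perp$ does not depend on the control. As in \cite{HYZ}, let
$$b_\Pi=\Pi(AX_\perp+b),\qquad q_\Pi=\Pi(QX_\perp+q),\qquad\rho_\Pi=SX_\perp+\rho,$$
and regard $A_\Pi=\Pi A\Pi$, $Q_\Pi=\Pi Q\Pi$, $S_\Pi=S\Pi$ as maps on $\dbH_0$. Then $\dot X_\Pi=A_\Pi X_\Pi+Bu+b_\Pi$. Up to a term independent of the control, $g$ equals
$$g_\Pi=\lan Q_\Pi X_\Pi,X_\Pi\ran+2\lan S_\Pi X_\Pi,u\ran+\lan Ru,u\ran+2\lan q_\Pi,X_\Pi\ran+2\lan\rho_\Pi,u\ran.$$
Put $J^\Pi(u)=\int_t^\infty g_\Pi\,ds$.

For the feedback formula below, and nowhere else, we use the classical frequency theorem \cite{Willems,Yakubovich}: if (S) holds and $N\ges\delta I$ with $\delta>0$, then $R>0$, and there is a symmetric $P$ on $\dbH_0$ such that
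\begin{equation}\label{ARE}
PA_\Pi+A_\Pi^\top P+Q_\Pi=\Theta^\top R\Theta,\qquad\Theta=-R^{-1}(B^\top P+S_\Pi),
\end{equation}
and $A_\Pi+B\Theta$ is stable.

\begin{theorem}\label{ideal}
Let {\rm(S)} hold and $N\ges\delta I$ with $\delta>0$. Suppose that $b_\Pi,q_\Pi\in L^1+L^2$ and $\rho_\Pi\in L^2$. Then $J^\Pi$ is finite on $\sU_0$ and has a unique minimizer $\bar u$ there. This is the unique overtaking optimal control over $\sU_0$. Moreover,
$$\bar u=\Theta\bar X_\Pi-R^{-1}(B^\top\psi+\rho_\Pi),$$
where $\psi$ is the bounded solution of $-\dot\psi=(A_\Pi+B\Theta)^\top\psi+Pb_\Pi+q_\Pi+\Theta^\top\rho_\Pi$.
\end{theorem}

\begin{proof}
Convolution with a decaying exponential maps $L^1+L^2$ to bounded $L^2$ functions that vanish at infinity. Thus $X_\Pi$ is such a function for every $u\in\sU_0$, and $J^\Pi(u)$ is finite. Also $h=S\Pi X^0+\rho_\Pi\in L^2$ and $\Pi f=Q_\Pi X^0+q_\Pi\in L^1+L^2$. Hence
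$$p(s)=\int_s^\infty\Pi e^{A^\top(\tau-s)}\Pi f(\tau)d\tau$$
is a bounded $L^2$ solution of \eqref{adj}. Theorem \ref{main} gives the unique overtaking optimal control $\bar u$, and $r_T\to-N\bar u$ weakly. By \eqref{exp}, $J^\Pi(\bar u+v)-J^\Pi(\bar u)=(Nv,v)$, so $\bar u$ is the unique minimizer.

For the last assertion, $\psi\in L^2\cap L^\infty$ by the same convolution property. By \eqref{ARE},
$$g_\Pi+\frac d{ds}\lan PX_\Pi+2\psi,X_\Pi\ran=\big|R^{1/2}\big[u-\Theta X_\Pi+R^{-1}(B^\top\psi+\rho_\Pi)\big]\big|^2$$
up to an integrable term independent of $u$. Integrate over $[t,\infty)$, and note that the feedback control annihilating the square belongs to $\sU_0$.
\end{proof}

\begin{remark}
Theorem 3.2 of \cite{HYZ} assumes $b_\Pi,q_\Pi\in L^1$, $\rho_\Pi\in L^2$, and uniform convexity on the domain of $J^\Pi$. It also asserts that this domain is $\sU_0$. One inclusion is proved above. The other is contained in the hypothesis, which puts every control of finite cost at finite distance from $0$.

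Two qualifications are needed. First, (S) is only implicit there, in the choice of $0$ as the stabilizer, and it cannot be omitted. For $t=0$, $\dot X=X+u$ and $g=u^2+2e^{-s}X$, subtracting $\one_{[0,1]}$ from any control changes $J_T$ by an amount tending to $-\infty$. Second, uniform convexity does not follow from $R>0$ and $Q-S^\top R^{-1}S\ges0$, as is claimed there. For $\dot X=-X+u$ and $g=(u-X)^2$, one has $(Nv,v)=\|\dot\xi\|^2$ and $\|v\|^2=\|\dot\xi\|^2+\|\xi\|^2$.
\end{remark}

\begin{remark}
If the quadratic part of $g$ is positive definite in $(X,u)$, as in \cite[Example 2.2]{HYZ}, existence holds without (S), under the same conditions on $b_\Pi,q_\Pi,\rho_\Pi$. Substitute $u=K\Pi X+v$, where $K$ stabilizes $[A_\Pi,B]$. This preserves positive definiteness, $b_\Pi$ and $\rho_\Pi$, and adds $\Pi K^\top\rho_\Pi\in L^2$ to $q_\Pi$. Theorem \ref{ideal} gives an overtaking optimal $\bar v$ over $\sU_0$ for the new problem. In that problem $\|r_T\|$ and $J_T(\bar v)-J_T(0)$ stay bounded, while for $v\in L^2_{loc}\setminus\sU_0$,
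$$J_T(v)-J_T(0)\ges\delta\|\one_{[t,T]}v\|^2-2\|r_T\|\,\|\one_{[t,T]}v\|\to\infty.$$
Hence $\bar u=K\Pi\bar X+\bar v\in\sU_0$ is overtaking optimal over all of $L^2_{loc}$.
\end{remark}

\section{Non-Existence of Overtaking Optimal Controls}

In this section (H) holds and $\sU\subseteq\sU_0$ is convex. The results concern interior points of $\sU$. For $\sU=\sU_0$ they exclude every control; proper subspaces are not covered. Write $q=|q|\theta$ with $|\theta|=1$, and let $y(T)=\int_t^Te^{A^\top\tau}q(\tau)d\tau$.

\begin{theorem}\label{non1}
Let {\rm(H)} hold. No interior point of $\sU$ is overtaking optimal in any of the following cases:

\smallskip

{\rm(a)} $B=I$, $\theta$ is uniformly continuous, and
\begin{equation}\label{growth}
\limsup_{T\to\infty}\frac1{\sqrt T}\int_t^T|q(s)|ds>0;
\end{equation}

{\rm(b)} $\theta$ is locally absolutely continuous, $\dot\theta-A\theta=Bw$ with $w$ bounded, and \eqref{growth} holds;

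\smallskip

{\rm(c)} $\limsup_{T\to\infty}T^{-1/2}\big|\int_t^T\lan q,\eta\ran ds\big|>0$ for some $\eta\in\dbR^n$ with $A\eta$ in the range of $B$;

\smallskip

{\rm(d)} $y$ is unbounded.
\end{theorem}

\begin{proof}
Suppose an interior point is overtaking optimal, and let $p$ be given by Theorem \ref{main}(ii). Since $X^0$ decays exponentially, $\widehat p(s)=p(s)-\int_s^\infty e^{A^\top(\tau-s)}QX^0(\tau)d\tau$ satisfies
$$-\dot{\widehat p}=A^\top\widehat p+q,\qquad\widehat p\in L^\infty,\qquad B^\top\widehat p\in L^2.$$
Then $y(T)=e^{A^\top t}\widehat p(t)-e^{A^\top T}\widehat p(T)$ is bounded, which excludes (d). Next, if $\dot Y=AY+Bw$ with $Y$ and $w$ bounded, then
$$\int_t^T\lan q,Y\ran ds=\int_t^T\lan B^\top\widehat p,w\ran ds-\lan\widehat p,Y\ran\Big|_t^T=o(\sqrt T),$$
because $\int_t^T|\varphi|ds=o(\sqrt T)$ for every $\varphi\in L^2$. The choices $Y=\theta$ and $Y=\eta$ exclude (b) and (c). In case (a), choose $\delta>0$ with $|\theta(s)-\theta(s')|\les\frac12$ for $|s-s'|\les\delta$, and take $Y(s)=\frac1\delta\int_s^{s+\delta}\theta(\tau)d\tau$. Then $Y$ and $w=\dot Y-AY$ are bounded and $\lan q,Y\ran\ges\frac12|q|$, contradicting \eqref{growth}.
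\end{proof}

Case (a) contains \cite[Theorem 5.5]{HYZ}, which assumes $\frac1T\int_0^T|q|ds\to\infty$. Cases (b) and (c) are corrected forms, under (H), of Theorems 5.4 and 5.2 there. Those theorems require divergence of the relevant integral but no rate, and the next example shows that a rate is necessary.

\begin{example}
Let $n=m=1$, $t=0$, $A=-1$, $B=1$, $Q=S=0$, and $q(s)=(1+s)^{-\beta}$ with $\frac12<\beta<1$. Then $\theta\equiv1$, $q$ is bounded, and $\int_0^Tq\,ds\sim T^{1-\beta}/(1-\beta)$. The hypotheses of Theorems 5.2, 5.4 and Corollary 5.3 of \cite{HYZ} hold, with $\eta=\varepsilon=1$. But $q\in L^2$ and $N=I$, so Theorem \ref{ideal} provides an overtaking optimal control over $\sU_0$. This also shows that the exponent $\frac12$ in (a)--(c) cannot be lowered.
\end{example}

We turn to weak overtaking optimality. Note that $k_T(s)=B^\top e^{-A^\top s}[y(T)-y(s)]$ for $t\les s\les T$.

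\begin{theorem}\label{non2}
Let {\rm(H)} hold. No interior point of $\sU$ is weakly overtaking optimal in either of the following cases:

\smallskip

{\rm(a)} $e^{A^\top\cdot}q\in L^1$, and $\widehat\rho(s)=\int_s^\infty B^\top e^{A^\top(\tau-s)}q(\tau)d\tau$ is not in $L^2$;

\smallskip

{\rm(b)} $|y(T)|\to\infty$, and for some $\theta_0\in\dbR^m$,
\begin{equation}\label{dir}
\liminf_{T\to\infty}\Big\lan\theta_0,\frac{k_T(s)}{|k_T(s)|}\Big\ran>0,\qquad\forall s\ges t.
\end{equation}
\end{theorem}

\begin{proof}
Suppose an interior point $\bar u$ is weakly overtaking optimal, and let $G=F_0x+N\bar u\in\sU_0$. By Corollary \ref{HYZ42}, $\limsup_{T\to\infty}(k_T+G,v)\ges0$ for every compactly supported $v\in\sU_0$.

In case (a), $(k_T,v)\to\int_t^\infty\lan\widehat\rho,v\ran ds$. Using $\pm v$, we get $\widehat\rho=-G\in L^2$, a contradiction.

In case (b), controllability gives finitely many $s_i\ges t$ such that the matrices $B^\top e^{-A^\top s_i}$ have no common nonzero null vector. Let $\zeta=\sum_ie^{-As_i}B\theta_0$. Summing the inequalities $\lan\theta_0,k_T(s_i)\ran\ges\varepsilon|k_T(s_i)|$, valid for some $\varepsilon>0$ and all large $T$, gives $\lan\zeta,y(T)\ran\ges c|y(T)|-C$ with $c>0$. By controllability again, some compactly supported $v$ has $\int_t^\infty e^{-As}Bv(s)ds=-\zeta$. Then $(k_T,v)=-\lan\zeta,y(T)\ran+O(1)\to-\infty$, a contradiction.
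\end{proof}

Case (a) contains \cite[Theorem 5.1(i)]{HYZ}, which assumes both \eqref{dir} and $\limsup_{T\to\infty}T^{-1/2}\int_t^T|\widehat\rho|ds=\infty$. Part (ii) of that theorem assumes \eqref{dir} and
\begin{equation}\label{unb}
\limsup_{T\to\infty}\int_t^{T_0}\big|B^\top e^{-A^\top s}[y(T)-y(T_0)]\big|ds=\infty,\qquad\forall T_0>t.
\end{equation}
It is true if the word ``weakly'' is deleted, by Theorem \ref{non1}(d). It is also true if $\limsup$ is replaced by $\lim$ in \eqref{unb}, by Theorem \ref{non2}(b). As stated, it fails.

\begin{example}
Let $t=0$, $A=\operatorname{diag}(-1,-2)$, $B=(1,1)^\top$, $Q=0$, $S=0$, and $q(s)=e^{-A^\top s}\dot y(s)$, where
$$y(s)=\big(\varphi(s)+1-e^{-2s},\,-e^{-s}\varphi(s)\big)^\top,\qquad\varphi(s)=s\sin^2s.$$
The first component of $y$ is unbounded and the second is bounded, so $q\notin L^1$ and \eqref{unb} holds. For $s<T$,
$$k_T(s)=\varphi(T)(e^s-e^{2s-T})+e^{-s}-e^{s-2T}>0,$$
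so \eqref{dir} holds with $\theta_0=1$. Along $T=j\pi$, however, $k_T\to e^{-s}$ in $\sU_0$. By Corollary \ref{HYZ42}, $\bar u(s)=-e^{-s}$ is weakly overtaking optimal over $\sU_0$.
\end{example}

\section{Existence over Convex Control Sets}

Let (H) hold and $e^{A^\top\cdot}q\in L^1$. Put $\widehat p(s)=\int_s^\infty e^{A^\top(\tau-s)}q(\tau)d\tau$, so that $\widehat\rho=B^\top\widehat p$. Theorem 6.1 of \cite{HYZ} considers a boundary point $\bar u$ of a convex set $\sU\subseteq\sU_0$ that solves the Fredholm equation
\begin{equation}\label{fred}
\widehat\rho_0+F_0x+\bar u+F_1\bar u=0
\end{equation}
for some $\widehat\rho_0\in\sU_0$. It asserts, under a smallness condition on $F_1$, that $\bar u$ is overtaking optimal whenever
\begin{equation}\label{normal}
\liminf_{T\to\infty}\int_t^T\lan\widehat\rho-\widehat\rho_0,u-\bar u\ran ds\ges0,\qquad\forall u\in\sU.
\end{equation}
This omits the boundary term in \eqref{dual}, which is the usual transversality term of sufficiency theorems (see \cite{CHL,Belyakov19}). The exact statement is as follows.

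\begin{theorem}
Let {\rm(H)} hold and $e^{A^\top\cdot}q\in L^1$. Let $\sU\subseteq\sU_0$ be convex, and let $\bar u\in\sU$ satisfy \eqref{fred}. Then $\bar u$ is overtaking optimal over $\sU$ if and only if
$$\liminf_{T\to\infty}\Big[\int_t^T\lan\widehat\rho-\widehat\rho_0,u-\bar u\ran ds-\lan\widehat p(T),X(T)-\bar X(T)\ran\Big]\ges0,\qquad\forall u\in\sU,$$
where $X$ and $\bar X$ are the states under $u$ and $\bar u$. In particular, \eqref{normal} is necessary and sufficient when $\widehat p$ is bounded, for instance when $q$ is bounded.
\end{theorem}

\begin{proof}
Identity \eqref{dual} with $x=0$ reads $(k_T,v)=\int_t^T\lan\widehat\rho,v\ran ds-\lan\widehat p(T),(Lv)(T)\ran$. Insert this and \eqref{fred} into \eqref{VI2}, with $v=u-\bar u$. For the last assertion, recall that $(Lv)(T)\to0$.
\end{proof}

\begin{example}
Let $t=0$, $x=0$, $A=\operatorname{diag}(-2,-3)$, $B=Q=I$, $S=0$, and
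$$q(s)=e^s(1,2)^\top,\qquad\sU=\{u\in\sU_0\mid u_1+u_2\ges0\ \text{a.e.}\}.$$
Then $\widehat\rho(s)=e^s(1,1)^\top$, so \eqref{fred} and \eqref{normal} hold with $\bar u=0\in\partial\sU$ and $\widehat\rho_0=0$. With $M=1$ and $\mu=2$, the smallness condition of \cite{HYZ} holds too: $3\lambda^2(\lambda^2\|Q\|^2+2\|S\|^2)=\frac3{16}<1$. But $v(s)=e^{-s}(1,-1)^\top$ belongs to $\sU$, and
$$Lv=\Big(e^{-s}-e^{-2s},\,\tfrac12(e^{-3s}-e^{-s})\Big)^\top,\qquad(k_T,v)=\int_0^T\lan q,Lv\ran ds=\int_0^T(e^{-2s}-e^{-s})ds\to-\tfrac12.$$
By Corollary \ref{HYZ42}, $\bar u$ is not even weakly overtaking optimal. Thus \cite[Theorem 6.1]{HYZ} fails without a condition on the boundary term.
\end{example}

\section{Concluding Remarks}

Under (S), the quadratic part of the cost converges for every square integrable control, so all divergence is carried by the linear functionals $(r_T,\cdot)$. For a uniformly convex cost, an overtaking optimal control over $\sU_0$ exists precisely when these functionals converge, and Theorem \ref{main} turns this into a condition on one linear differential equation. The non-existence results are specific to square integrable controls. They say nothing about larger classes, such as those used for tracking persistent signals.

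\end{document}
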